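# Optimistic Planning from Trajectories Is Optimal on Almost Every Tree MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sample complexity exponent of fixed-confidence planning from trajectories, in discounted tree-structured Markov Decision Processes whose transitions have finite support. We attach to each MDP a *rollout dimension* $d$ and prove that MDP-GapE stops after at most $\varepsilon^{-\max(2,d)-o(1)}$ episodes, which answers a question of Jonsson et al. Our main result is a converse that applies to all algorithms. Fix arbitrary transitions and perturb the mean rewards by arbitrarily small independent noise. Then any correct planner has, almost surely, exponent at least $\max(2,d)$. If all transitions have probabilities $p_1,\dots,p_B$, this exponent is the smallest $D\ge2$ such that $\gamma\sum_ip_i^{1-1/D}\le1$, whatever the number of actions. On exceptional instances a planner can at best halve the exponent, and this factor is sharp.

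## 1 Introduction

In Monte-Carlo planning, an agent queries a simulator of a Markov Decision Process (MDP) in order to choose an action in its current state, or to evaluate that state. Practical tree search algorithms sample *trajectories* that all start at the current state. Most algorithms with strong guarantees instead *reset* the simulator to states met earlier.

Jonsson et al. [1] gave a trajectory-based algorithm, MDP-GapE, which returns an $\varepsilon$-optimal action with probability $1-\delta$. With $K$ actions, at most $B$ successors per action and discount factor $\gamma$, their analysis bounds the exponent of $1/\varepsilon$ by $2+\log(BK)/\log(1/\gamma)$. They observed a much smaller exponent in experiments and asked for a bound in terms of a near-optimality dimension. We address the full question: what is the right exponent for a given MDP, and does optimistic search attain it?

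**Related work** Sparse Sampling [2] explores uniformly. Later algorithms adapt to a branching factor $\kappa$ of near-optimal nodes, for deterministic systems [3], open-loop policies [4], known models [5], and simulators with resets [6, 7]. The measure used in [5] already takes transition probabilities into account. Table 1 lists the main bounds. The lower bound of [4] concerns the worst instance of a class. We know of no earlier lower bound that matches the exponent of a planner instance by instance under stochastic transitions.

For policy identification in finite MDPs, instance-dependent upper bounds are given in [8, 9], and in [12] for trees. The instance-dependent lower bounds of [10, 11] concern deterministic transitions or the limit $\delta\to0$. In that setting, optimistic sampling can be suboptimal [8]. Here $\delta$ is fixed and the relevant part of the tree grows as $\varepsilon\to0$.

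Our lower bounds use several known ideas. Moment matching comes from functional estimation [15, 16]. The impossibility of certification from states that never repeat appears in [17] and, for optimal stopping, in Wu and Rus [18], who also prove worst-case bounds by moment matching. The form of our main theorem follows Le Cam's theorem on superefficiency [14] and smoothed analysis [21]. Theorem 3(i) is an analogue of the optimality of A* [13].

*Table 1: Exponents of $1/\varepsilon$ for $B<\infty$. The definition of $\kappa$ varies.*

| Algorithm | Access | Exponent | Matching lower bound |
|---|---|---|---|
| OLOP [4] | trajectories, open loop | $\max\big(2,\frac{\log\kappa}{\log(1/\gamma)}\big)$ | worst case |
| StOP [6] | resets | $2+\frac{\log\kappa}{\log(1/\gamma)}$ | |
| TrailBlazer [7] | resets | $\max\big(2,\frac{\log(B\kappa)}{\log(1/\gamma)}\big)$ | |
| MDP-GapE [1] | trajectories | $2+\frac{\log(BK)}{\log(1/\gamma)}$ | |
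| MDP-GapE (this work) | trajectories | $\max(2,d)$ | almost every instance |

**Contributions** We define the rollout dimension $d$ and show that it bounds the sample complexity of MDP-GapE (Theorem 1). The exponent is never larger than that of TrailBlazer in Table 1, although no resets are used. We then prove that any planner can improve on it only on a null set of instances (Theorem 2). On every instance with non-degenerate rewards, the exponent of MDP-GapE is exactly $\max(2,d)$, and no planner achieves less than half of it (Theorem 3). No algorithm has a better universal ratio (Proposition 2). Finally, we compute $d$ for generic rewards and homogeneous transitions (Theorem 4).

## 2 Learning Framework and Notation

Fix $\gamma\in(0,1)$, $K\ge2$ and $B\ge1$. All constants may depend on them. A state is a history $s=(a_0,i_0,\dots,a_{h-1},i_{h-1})\in([K]\times[B])^h$, of depth $|s|=h$. The root $s_0$ is the empty history. Playing $a$ in $s$ gives a reward in $[0,1]$ with mean $r(s,a)$ and, independently, leads to $(s,a,i)$ with probability $p(i|s,a)$.

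Every MDP with supports of size at most $B$ unrolls into such a tree, so our upper bound applies to all of them. Our lower bounds concern the tree itself, in which distinct histories are distinct states.

Let $V^\star(s)$ and $Q(s,a)$ be the optimal discounted values. Write $V^\star=V^\star(s_0)$ and $\Delta(s,a)=V^\star(s)-Q(s,a)$. Let $\rho(s)$ be the product of the transition probabilities on the path to $s$. For a possibly randomized policy $\pi$, let $w^\pi(s)\le\rho(s)$ and $w^\pi(s,a)$ be its visit probabilities. Its gap is
$$G(\pi)=V^\star-V^\pi=\sum_{s,a}\gamma^{|s|}w^\pi(s,a)\Delta(s,a).$$

A *flow* is a function $\mu\ge0$ such that $\mu(s)=\sum_a\mu(s,a)$ and $\mu(s,a,i)=\mu(s,a)p(i|s,a)$. Its *mass* is $\mu(s_0)$. The flows of mass $n$ are exactly the functions $nw^\pi$.

**Correct planners** In each episode a planner starts at $s_0$ and chooses actions adaptively for as long as it wishes. A *value planner* must return $V^\star$ up to $\varepsilon$. An *action planner* must return an action $a$ with $\Delta(s_0,a)\le\varepsilon$. A planner is *correct* if, for every $\varepsilon\in(0,1)$ and every MDP, it returns a wrong answer with probability at most $\delta$. We fix $\delta\le1/10$.

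A planner is *admissible* if, with probability at least $1-\delta$, any answer it returns is right for all the MDPs that differ from the true one only in the rewards of pairs it never sampled.

**Regular and smoothed MDPs** An MDP is *regular* if its rewards are Bernoulli with means in $[\eta,1-\eta]$ for some $\eta>0$. A *smoothed MDP* is specified by arbitrary transitions and arbitrary intervals $I(s,a)\subset[\eta,1-\eta]$ of a common length $\sigma>0$. Its Bernoulli means $r(s,a)$ are drawn once, independently and uniformly in $I(s,a)$.

**Exponents** The exponent of a planner $\mathfrak A$ on a regular MDP $M$ is
$$e(\mathfrak A,M)=\inf\{D>0:\ \mathbb P(\tau_\varepsilon\le\varepsilon^{-D})\ge1/2\text{ for all small }\varepsilon\}.$$
For a value planner, $\tau_\varepsilon$ is the number of episodes used on $M$.

For an action planner, a fixed root gap would make the limit trivial, so we measure the cost of discarding an action with a small gap. Add a new root with zero rewards. Action 1 leads to $M$. The other actions lead to deterministic trees with constant reward $(1-\gamma)(V^\star+2\varepsilon/\gamma)$. Action 1 then has gap $2\varepsilon$, and $\tau_\varepsilon$ counts the episodes that start with it. In both cases $\tau_\varepsilon=\infty$ if the planner does not stop.

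**MDP-GapE** We run the tree version of the algorithm of [1] with tolerance $\varepsilon/2$ and the smallest horizon $H$ such that $\gamma^H\le(1-\gamma)\varepsilon/2$.

After $t$ episodes, it holds Kullback-Leibler confidence regions for the reward and the transition of each pair $x=(s,a)$. Their radius is at most $\beta(n^t(x),\delta)/n^t(x)$, where $n^t(x)$ is the number of visits and $\beta$ is the largest of the thresholds in [1, Lemma 2]. Unvisited pairs are unconstrained. Bellman recursions with the best and worst parameters in these regions give bounds $U^t$ and $L^t$ on the $H$-step values $Q_H$. The first action of an episode is chosen by the UGapE rule, and later actions maximize $U^t$.

To obtain a value planner, we also maximize $U^t$ at the root. We stop when $\max_aU^t(s_0,a)-\max_aL^t(s_0,a)\le\varepsilon/2$ and return the first maximum.

## 3 The Rollout Dimension

For a policy $\pi$ and a real $n>0$, let
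$$R_n(\pi)=\sum_s\gamma^{|s|}\min\{w^\pi(s),1/n\}\ \le\ \frac1{1-\gamma}.$$
Up to a universal factor, $nR_n(\pi)$ is the expected discounted number of distinct states seen in $n$ rollouts of $\pi$. Planning is hard when a policy with a small gap keeps discovering new states.

**Definition 1.** Let $\omega(n)=\sup_\pi[R_n(\pi)-G(\pi)]$, the supremum being over randomized policies. The *rollout dimension* is
$$d(M)=\inf\{D>0:\ \omega(n)=O(n^{-1/D})\text{ as }n\to\infty\}.$$
We write $\bar d(M)=\max(2,d(M))$. For a root action $a$, we define $\omega_a$ and $d_a$ in the same way, using only policies that start with $a$ and replacing $G$ by $G_a(\pi)=Q(s_0,a)-V^\pi$.

The function $\omega$ is non-increasing, and $d\ge1$ because $\omega(n)\ge1/n$ for $n\ge1$. The next lemma shows that $d$ is finite and does not depend on the relative weight given to $R_n$ and $G$.

**Lemma 1.** Fix $\alpha\in(0,1)$ with $\gamma(BK)^\alpha<1$. There is a constant $C_0\ge1$ such that $R_{\lambda n}(\pi)\le C_0\lambda^{-\alpha}R_n(\pi)$ for all $\pi$ and all $\lambda,n\ge1$.

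The dimension refines the usual branching factors. Call a state $s$ of depth $h$ *near-optimal* if $\rho(s)>0$ and its path satisfies $\sum_{k<h}\gamma^k\Delta(s_k,a_k)\le\gamma^h/(1-\gamma)$. Such a state is also near-optimal in the sense of [7].

**Proposition 1.** If there are $O(\kappa^h)$ near-optimal states of depth $h$, then $d\le\max\big(1,\frac{\log\kappa}{\log(1/\gamma)}\big)$.

Both results are proved in Appendix A.

## 4 Analysis of MDP-GapE

### 4.1 Sample Complexity

Let $\tilde\Delta(a)=\max\{\varepsilon,\ |Q(s_0,a)-\max_{b\ne a}Q(s_0,b)|\}$. This is the root gap used in [1].

**Theorem 1.** Both versions of MDP-GapE are correct and admissible. On any MDP, with probability at least $1-\delta$, for every $a$ and every $D>\max(2,d_a)$, the number of episodes starting with $a$ is at most
$$C\,\tilde\Delta(a)^{-D}\log\frac{2}{\varepsilon\delta}.$$
Here $C$ depends only on $B,K,\gamma,D$ and $\sup_{n\ge1}n^{1/D}\omega_a(n)$. The total number of episodes of the value version obeys the same bound with $\varepsilon,d,\omega$ in place of $\tilde\Delta(a),d_a,\omega_a$.

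The proof is in Appendix B. Each episode makes $H=O(\log(2/\varepsilon))$ simulator calls. Together with Proposition 1, this gives the bound asked for in [1].

### 4.2 Optimality

Our main result is the following.

**Theorem 2.** Let $\mathfrak A$ be any correct value or action planner, and let $M$ be any smoothed MDP. Almost surely,
$$e(\mathfrak A,M)\ \ge\ \bar d(M)\ =\ e(\text{MDP-GapE},M).$$

The planner may know the transitions and the intervals $I(s,a)$, and $\sigma$ may be arbitrarily small.

The proof, in Appendix D, has three parts. First, $n$ episodes are unlikely to visit any state with $\rho(s)<n^{-1-2/m}$ more than $m$ times, and $m$ visits reveal only $m$ moments of the law of a mean reward. Large rewards can therefore be hidden behind the suboptimal actions of such states. A correct planner can stop only if near-optimal policies reach these states late. Second, smoothing leaves a bounded number of near-ties on each path, so one flow of slightly larger mass covers all near-optimal policies. Third, a splitting property of flows on a tree converts such covers into a bound on $d$.

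Without smoothing we have the following bounds, proved in Appendix E.

**Theorem 3.** Let $M$ be any regular MDP and $\mathfrak A$ any correct value or action planner.

(i) If $\mathfrak A$ is admissible, or if $B=1$, then $e(\mathfrak A,M)\ge\bar d(M)$. In particular $e(\text{MDP-GapE},M)=\bar d(M)$.

(ii) In all cases, $e(\mathfrak A,M)\ge\max(2,d(M)/2)$.

## 5 Explicit Exponents

The results of this section are proved in Appendix F.

**Theorem 4.** A smoothed MDP almost surely satisfies $\bar d(M)\le\max\big(2,\frac{\log B}{\log(1/\gamma)}\big)$. If every $p(\cdot|s,a)$ is a permutation of $(p_1,\dots,p_B)$, then almost surely
$$\bar d(M)=\min\Big\{D\ge2:\ \gamma\sum_ip_i^{1-1/D}\le1\Big\}.$$

In the homogeneous case, the optimal exponent is therefore determined by the Rényi entropies of the transitions and does not involve $K$. It equals the Monte-Carlo exponent 2 if and only if $\gamma\sum_i\sqrt{p_i}\le1$. For example, it is 2 when $\gamma=0.9$ and $p=(0.99,0.01)$, whereas counting near-optimal states gives more than $6.5$.

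**The benchmark of [1]** In a finite MDP with unique optimal actions, a near-optimal path deviates only in its last $O(1)$ steps, so Proposition 1 applies with $\kappa=B$. The experiments of [1] use $B=2$ and $\gamma=0.7$, hence $B\gamma^2<1$. When optimal actions are unique, Theorem 1 gives exponent 2, in place of the bound $8.4$ computed there.

**The price of trajectories** Take uniform transitions, $\sigma=(1-\gamma)/4$, $I(s,1)=[\frac34,\frac34+\sigma]$, and $I(s,a)=[\frac14,\frac14+\sigma]$ for $a\ne1$. Every suboptimal action has gap at least $1/4$, so $\tilde O(\varepsilon^{-2})$ calls suffice in expectation with resets [7, Theorem 3 and Remark 2]. By Theorems 2 and 4, any correct trajectory-based planner almost surely has exponent at least $\log B/\log(1/\gamma)$. Large gaps thus cannot replace resets.

**Exceptional instances** The null set in Theorem 2 depends on the planner and cannot be removed.

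**Proposition 2.** For every regular $M$ with uniform transitions, there is a correct value planner $\mathfrak A_M$ such that
$$e(\mathfrak A_M,M)\le2+\frac{\log(2BK^5)}{2\log(1/\gamma)}.$$

By Theorems 2 and 4, any fixed correct value planner has exponent at least $\log B/\log(1/\gamma)$ on almost all of these MDPs. It therefore loses a factor $2-o(1)$ against $\mathfrak A_M$ as $B\to\infty$. By Theorem 3, MDP-GapE never loses more than a factor 2 on a regular MDP.

## 6 Conclusion

The rollout dimension gives the optimal exponent of trajectory-based planning on almost every tree MDP, and MDP-GapE attains it without knowing it. These results concern exponents for fixed $B$, $K$, $\gamma<1$ and $\delta$, and the constants can be very large when $\gamma$ is close to 1. For action planning, our lower bounds cover the cost of discarding a suboptimal action. We do not claim that the effort spent below the best action is optimal. That question, and the case of MDPs whose paths merge, are not settled here.

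## A Properties of the Rollout Dimension

*Proof of Lemma 1.* Write $w=w^\pi$ and call $s$ heavy if $w(s)\ge1/n$. The root is heavy. A heavy state contributes $\gamma^{|s|}/n$ to $R_n$ and $\gamma^{|s|}/(\lambda n)$ to $R_{\lambda n}$.

Every other state lies in the subtree of a non-heavy child $y$ of a heavy state $s$. The descendants of $y$ that are $k$ levels below it number at most $(BK)^k$ and have total weight less than $1/n$. By $\min(w,z)\le w^{1-\alpha}z^\alpha$ and concavity, their contribution to $R_{\lambda n}$ is at most
$$\gamma^{|s|+k}(\lambda n)^{-\alpha}(BK)^{k\alpha}n^{-(1-\alpha)}=\lambda^{-\alpha}\big(\gamma(BK)^\alpha\big)^k\,\gamma^{|s|}/n.$$
Summing over $k$, $y$ and $s$ gives the claim with $C_0=1+BK/(1-\gamma(BK)^\alpha)$. ∎

*Proof of Proposition 1.* Let $\theta$ be the first time a trajectory of $\pi$ is at a state that is not near-optimal. Such states contribute at most $\mathbb E^\pi[\gamma^\theta]/(1-\gamma)$ to $R_n(\pi)$. By the definition of near-optimality, this is at most $G(\pi)$. For $D\ge1$, the other states contribute at most
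$$\sum_h\gamma^h\min\{1,C\kappa^h/n\}\le(C/n)^{1/D}\sum_h(\gamma\kappa^{1/D})^h.$$
The series converges when $D>\log\kappa/\log(1/\gamma)$. ∎

## B Proof of Theorem 1

Let $\pi^t$ be the policy of episode $t$, extended arbitrarily beyond the horizon, and let $\bar n^t=\sum_{i\le t}w^{\pi^i}$. Let $\tilde\Delta_H$ be defined like $\tilde\Delta$, with $Q_H$ and $\varepsilon/2$ in place of $Q$ and $\varepsilon$. We use the following results from [1, Section 4.1 and Appendix D.1]. On an event of probability at least $1-\delta$, for all $t$:

1. All confidence regions contain the true parameters, which implies $L^t\le Q_H\le U^t$.
2. Every pair $x$ of depth less than $H$ satisfies $n^t(x)\ge\bar n^t(x)/2-\beta(0,\delta)$.
3. If episode $t+1$ of the action version starts with $a$, then $\tilde\Delta_H(a)\le2\,(U^t-L^t)(s_0,a)$.

Facts 1 and 2 do not depend on the sampling rule. The threshold $\beta(n,\delta)\ge1$ is non-decreasing in $n$ and is $O(\log(2n/(\varepsilon\delta)))$ for $n\ge1$. We work on this event.

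At the root, $Q_H\le Q\le Q_H+\varepsilon/2$, so Fact 1 and the stopping rules give correctness. The regions also contain the parameters of any MDP obtained by changing the rewards of unvisited pairs. The same argument therefore gives admissibility.

Consider the first $n\ge1$ episodes that start with $a$, and write $\beta=\beta(n,\delta)$.

**Step 1: one episode** Suppose episode $t+1$ is one of them. Put $\pi=\pi^{t+1}$ and
$$b^t(x)=\min\big\{1,\sqrt{\beta/n^t(x)}\big\},\qquad W_t=\sum_{|s|<H}\sum_{a'}\gamma^{|s|}w^\pi(s,a')\,b^t(s,a').$$
For a pair $x$ that $\pi$ can reach, Pinsker's inequality shows that the reward interval has length at most $\sqrt2\,b^t(x)$. The same bound holds for the diameter of the transition region in total variation. All values lie in $[0,1/(1-\gamma)]$, so
$$U^t(x)\le r(x)+\gamma\sum_{s'}p(s'|x)\,U^t(s',\pi(s'))+\frac{\sqrt2}{1-\gamma}b^t(x).$$
The reverse inequality holds for $L^t$ with the last term subtracted, since $\max_{a'}L^t(s',a')\ge L^t(s',\pi(s'))$. Unrolling both gives
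$$U^t(s_0,a)\le V_H^\pi+\frac{\sqrt2\,W_t}{1-\gamma},\qquad L^t(s_0,a)\ge V_H^\pi-\frac{\sqrt2\,W_t}{1-\gamma},$$
where $V_H^\pi$ is the $H$-step value of $\pi$.

As $\tilde\Delta_H(a)\ge\varepsilon/2$, we have $\tilde\Delta(a)\le2\tilde\Delta_H(a)$ and $G_a(\pi)\le Q_H(s_0,a)-V_H^\pi+\tilde\Delta_H(a)$. Facts 1 and 3 now yield
$$G_a(\pi)+\tilde\Delta(a)\le\frac{13\sqrt2}{1-\gamma}W_t.\tag{1}$$

**Step 2: summing over episodes** This is the usual counting argument of [20]. Fact 2 gives $b^t(x)\le2\min\{1,\sqrt{\beta/\bar n^t(x)}\}$, by considering whether $\bar n^t(x)\ge4\beta$. For $y\in[\bar n^t(x),\bar n^{t+1}(x)]$ we have $\max(y,\beta)\le2\max(\bar n^t(x),\beta)$. Let $\nu$ be the sum of the flows $w^{\pi^{t+1}}$ over our $n$ episodes. Then
$$\sum_tw^{\pi^{t+1}}(x)\,b^t(x)\le2\sqrt2\int_0^{\nu(x)}\min\{1,\sqrt{\beta/y}\}\,dy\le4\sqrt2\min\{\nu(x),\sqrt{\beta\nu(x)}\}.$$
Write $\nu=nw^{\bar\pi}$, where $\bar\pi$ is a randomized policy starting with $a$, and let $z=n/(K\beta)$. Average (1) and apply Cauchy–Schwarz to the sum over actions:
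$$G_a(\bar\pi)+\tilde\Delta(a)\le\frac{104}{1-\gamma}\sum_s\gamma^{|s|}\min\big\{w^{\bar\pi}(s),\sqrt{w^{\bar\pi}(s)/z}\big\}\le\frac{104}{1-\gamma}\sum_{k\ge0}2^{-k}R_{z/4^{k+1}}(\bar\pi).\tag{2}$$
For the second inequality, keep for each state the term $k=0$ if $zw^{\bar\pi}(s)\le4$. Otherwise keep the term with $4^k<zw^{\bar\pi}(s)\le4^{k+1}$.

**Step 3: using the dimension** By Lemma 1 and $D>d_a$, there is a constant $A$ such that
$$\frac{208}{1-\gamma}R_y(\bar\pi)\le G_a(\bar\pi)+Ay^{-1/D}\quad\text{for all }y>0.$$
For bounded $y$ this follows from $R_y\le1/(1-\gamma)$. Insert this bound in (2). The terms $G_a(\bar\pi)$ cancel, and $\sum_k2^{-k}4^{k/D}$ converges because $D>2$. Hence $\tilde\Delta(a)\le A'z^{-1/D}$, that is,
$$n\le K\big(A'/\tilde\Delta(a)\big)^D\beta(n,\delta).$$
The bound on $\beta$ and $\tilde\Delta(a)\ge\varepsilon$ give the result.

In the value version, the chosen root action satisfies $U^t(s_0,a)\ge\max_bQ_H(s_0,b)$ and $(U^t-L^t)(s_0,a)>\varepsilon/2$. So (1) holds with $G(\pi)+\varepsilon$ on the left, and Steps 2 and 3 apply to all episodes together. ∎

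## C Ingredients of the Lower Bounds

### C.1 From covers to the dimension

For a flow $\mu$, let $\theta_\mu=\inf\{h:\mu(s_h)<1\}$ and $X_\mu(\pi)=\mathbb E^\pi[\gamma^{\theta_\mu}]$. We call $\mu$ a *$(c,\varepsilon)$-cover* if
$$c\,X_\mu(\pi)\le G(\pi)+\varepsilon\quad\text{for every deterministic }\pi.$$
The inequality then holds for randomized policies too, since these are mixtures of deterministic ones. We call $\varepsilon$ *dyadic* if it is a power of $1/2$.

**Lemma 2.** Let $D>1$ and $\xi>0$. Suppose that for every small dyadic $\varepsilon$ there is an $(\varepsilon^\xi,\varepsilon)$-cover of mass at most $\varepsilon^{-D}$. Then $d\le D+\xi/\alpha$.

*Proof.* For $c\le1$, let $\Psi_c(n)=n\sup_\pi[c(1-\gamma)R_n(\pi)-G(\pi)]\le n$. We first show that a $(c,\varepsilon)$-cover $\mu$ of mass at most $n$ gives
$$\Psi_c(2n)\le\Psi_c(n)+n\varepsilon.\tag{3}$$

Let $\nu=2nw^\pi$. We build, from the root down, a flow $\nu'$ of mass $n$ with $\min(\mu,\nu)\le\nu'\le\nu$. These inequalities hold at the root. If they hold at $s$, then
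$$\sum_a\min\{\mu(s,a),\nu(s,a)\}\le\nu'(s)\le\sum_a\nu(s,a),$$
so $\nu'(s)$ can be divided among the actions while preserving them. They pass to the successors, because all three flows are multiplied by the same probabilities.

Write $\nu'=nw^{\pi'}$ and $\nu-\nu'=nw^{\pi''}$. At a state with $\mu(s)\ge1$, we have $\min\{\nu(s),1\}\le\min\{\nu'(s),1\}$. At any other state, $\min\{\nu(s),1\}\le\min\{\nu'(s),1\}+nw^{\pi''}(s)$. Since $\mu$ is non-increasing along paths, summing gives
$$2R_{2n}(\pi)\le R_n(\pi')+X_\mu(\pi'')/(1-\gamma).$$
Also $2G(\pi)=G(\pi')+G(\pi'')$. Applying the cover inequality to $\pi''$ proves (3).

Now let $\varepsilon_k$ be the dyadic number in $[2^{-k/D},2^{1-k/D})$. For $k\ge k_0$, its cover has mass at most $2^k$. Take $n=2^{k_1}$ with $k_1>k_0$, and $c=n^{-\xi/D}$. Then $c\le\varepsilon_k^\xi$ for $k<k_1$, so (3) gives
$$\Psi_c(n)\le2^{k_0}+\sum_{k_0\le k<k_1}2^k\varepsilon_k=O(n^{1-1/D}).$$
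Lemma 1 with $\lambda=(C_0/(c(1-\gamma)))^{1/\alpha}$ yields $\omega(\lambda n)\le\Psi_c(n)/n=O(n^{-1/D})$. Finally, $\lambda n$ is a constant times $n^{(D+\xi/\alpha)/D}$, and $\omega$ is non-increasing. ∎

### C.2 From planners to tests

**Lemma 3.** Let $\mathfrak A$ be a correct value or action planner, and let $D,\eta>0$. For $v\in[0,(1-\eta)/(1-\gamma)]$ and $\varepsilon\le\eta$, there is a test $T_{v,\varepsilon}$ that uses at most $n=\lceil\varepsilon^{-D}\rceil$ episodes and has the following properties.

(a) It accepts any $M'$ with $V^\star(M')>v+\varepsilon$ with probability at most $1/10$.

(b) If $M$ is regular with parameter $\eta$ and $D>e(\mathfrak A,M)$, then $T_{V^\star(M),\varepsilon}$ accepts $M$ with probability at least $2/5$ for all small $\varepsilon$.

Moreover, $e(\mathfrak A,M)\ge2$ for every regular $M$.

*Proof.* Run $\mathfrak A$ with accuracy $\varepsilon'=\gamma\varepsilon/3$, allowing it $n$ episodes in the unknown MDP. For a value planner, accept if it returns a number at most $v+\varepsilon'$. For an action planner, simulate the extra root of Section 2, with rival trees of value $v+2\varepsilon'/\gamma$. Accept if it returns an action other than 1.

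In case (a), acceptance means that the planner erred. In case (b), the planner stops in time with a right answer with probability at least $1/2-1/10$, and the test then accepts.

For the last claim, raise all root means of $M$ by $2\varepsilon$. The resulting MDP satisfies (a), and the Kullback-Leibler divergence between the two transcripts is $O(n\varepsilon^2)$. By Pinsker's inequality, (b) forces $D\ge2$. ∎

The test depends on $M$ only through the number $V^\star(M)$. This will matter in Appendix D.

### C.3 Hiding rewards

Fix $j$ with $\gamma^j\le\eta/2$. The *block* of a pair $(s,a)$ consists of that pair and of all pairs descending from it within the next $j-1$ levels. It contains $J=\sum_{k<j}(BK)^k$ pairs.

**Lemma 4.** Let $M$ be regular, and let $\mathcal F$ be a set of states none of which descends from another. For each $s\in\mathcal F$, let $a_s$ be an action such that some other action is optimal in $s$.

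Let $M'$ be obtained by redrawing the means in the blocks of the pairs $(s,a_s)$, independently across blocks. Let $Z_s$ indicate that all the new means in the block of $(s,a_s)$ equal 1, and assume $\mathbb P(Z_s=1)\ge q$.

Let $\pi$ be a policy and $x_s=\gamma^{|s|}w^\pi(s)$. Assume that $x_s\le\varepsilon^2$ whenever $\mathbb P(Z_s=1)<1$, and that
$$\frac{\eta q}4\sum_{s\in\mathcal F}x_s>G(\pi)+\varepsilon.$$
Then $V^\star(M')>V^\star(M)+\varepsilon$ with probability at least $1-\varepsilon$.

*Proof.* The optimal value of $s\in\mathcal F$ cannot decrease, because the subtree of an optimal action is unchanged. If $Z_s=1$, it becomes at least $(1-\gamma^j)/(1-\gamma)\ge V^\star(s)+\eta/2$. Following $\pi$ until $\mathcal F$ and then playing optimally gives
$$V^\star(M')\ge V^\star(M)-G(\pi)+\frac\eta2Y,\qquad Y=\sum_sx_sZ_s.$$
The conclusion therefore holds when $Y\ge\mathbb EY/2$. We have $\mathbb EY>4\varepsilon$ and $\operatorname{Var}Y\le\varepsilon^2\,\mathbb EY$. By Chebyshev's inequality, $\mathbb P(Y<\mathbb EY/2)\le4\varepsilon^2/\mathbb EY\le\varepsilon$. ∎

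## D Proof of Theorem 2

In this section $M$ is a smoothed MDP, $\xi\in(0,1)$ is fixed, $\varepsilon$ is dyadic and $\zeta=\varepsilon^\xi$. The horizon $H$ is as in Section 2, so $\gamma^H\le\varepsilon$ and $H=O(\log(1/\varepsilon))$.

### D.1 Near-ties are rare

Call $s$ *tied* if two distinct actions satisfy $|Q(s,a)-Q(s,a')|\le\zeta$. For $N\ge1$, let $\vartheta_N=\inf\{h:\rho(s_h)<1/N\}$.

**Lemma 5.** There is a constant $\ell_0$ such that, almost surely, the following hold for all small dyadic $\varepsilon$.

(a) Every path has fewer than $\ell_0$ tied states of depth at most $2H$.

(b) Let $N\ge1$ and $c\in(0,1]$, and suppose that
$$c\,\mathbb E^\pi\big[\gamma^{\vartheta_N}\mathbf 1\{\vartheta_N\le H\}\big]\le G(\pi)+\varepsilon\quad\text{for every deterministic }\pi.\tag{4}$$
Then there is a $(c/2,\varepsilon)$-cover of mass at most $N\varepsilon^{-C_1\xi}$, where $C_1=1+\frac{\log K}{\log(1/\gamma)}$.

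*Proof.* (a) Given all means at depths greater than $|s|$, the values $Q(s,a)$ are independent and uniform on intervals of length $\sigma$. So $s$ is tied with conditional probability at most $K^2\zeta/\sigma$. The same means determine which deeper states are tied. Hence $\ell_0$ given states of a path are all tied with probability at most $(K^2\zeta/\sigma)^{\ell_0}$.

There are at most $(BK)^{2H}2^{2H+1}=\varepsilon^{-O(1)}$ choices of a path and a subset of its states. For $\ell_0$ large enough, the union bound is summable over dyadic $\varepsilon$, and the Borel–Cantelli lemma applies.

(b) Let $\ell_1$ be the smallest integer with $\gamma^{\ell_1}\le\zeta$. For $0\le i\le H$, let $\pi_i$ play uniformly at tied states and at depths $i,\dots,i+\ell_1-1$, and play the optimal action elsewhere. Set
$$\mu=NK^{\ell_0+\ell_1}\sum_{i=0}^Hw^{\pi_i}.$$
For small $\varepsilon$, its mass is at most $N\varepsilon^{-C_1\xi}$.

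On a trajectory, let $\iota$ be the first time an action with gap greater than $\zeta$ is played. Before time $\iota$, the trajectory takes the unique optimal action at every untied state. For $h\le\min(H,\iota+\ell_1)$, part (a) shows that $\pi_{\min(\iota,H)}$ visits $s_h$ with probability at least $K^{-\ell_0-\ell_1}\rho(s_h)$. Thus $\mu(s_h)\ge N\rho(s_h)$.

It follows that $\theta_\mu\ge\min(\vartheta_N,H,\iota+\ell_1)$, and so
$$\gamma^{\theta_\mu}\le\gamma^{\vartheta_N}\mathbf 1\{\vartheta_N\le H\}+\varepsilon+\gamma^\iota\zeta.$$
Since $\mathbb E^\pi[\gamma^\iota\zeta]\le G(\pi)$, inequality (4) gives $X_\mu(\pi)\le(2/c)(G(\pi)+\varepsilon)$. ∎

### D.2 Detailed proof

Fix $D\ge2$ and an integer $m\ge1$. Repeat the test of Lemma 3 independently $O(\log(1/\varepsilon))$ times, and accept if at least a quarter of the runs accept. By Hoeffding's inequality, the bounds $1/10$ and $2/5$ of that lemma become $\varepsilon$ and $1/2$.

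The new test has a budget of $n$ episodes, with $\varepsilon^{-2}\le n=O(\varepsilon^{-D}\log(1/\varepsilon))$. Let $A_\varepsilon(M)$ be the probability that it accepts $M$ when $v=V^\star(M)$. Set $N=n^{1+2/m}$.

**Step 1: choosing where to hide rewards** For small $\varepsilon$, split each $I(s,a)$ into equal cells of length $\sigma'\in[(1-\gamma)\zeta/6,(1-\gamma)\zeta/3]$. Let $\underline M$ be $M$ with each mean rounded down to the left end of its cell. Its optimal values satisfy $0\le Q-\underline Q\le\zeta/3$.

Call $s$ *decided* if some action $a$ satisfies $\underline Q(s,a)<\max_b\underline Q(s,b)-\zeta/2$, and let $a_s$ be the first such action. Every untied state is decided. At a decided state, $a_s$ is strictly suboptimal in every MDP with the same cells as $M$.

Let $\mathcal F$ be the set of decided states with $|s|\le2H$ and $\rho(s)<1/N$ that have no proper ancestor with these three properties. It is a function of $\underline M$.

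Let $\mathcal G$ be the $\sigma$-field generated by $\underline M$ and by all means outside the blocks of the pairs $(s,a_s)$, $s\in\mathcal F$. Given $\mathcal G$, the means inside the blocks are independent and uniform on their cells.

**Step 2: an alternative with a larger value** Given $\mathcal G$, define $M'$ by drawing each block mean independently from the law that Lemma 6 associates with its cell. A block is then all ones with probability at least $q=(c_m\sigma'^m)^J$. Set $c=\eta q/4$ and
$$\Gamma=\sup_{\pi\text{ deterministic}}\Big[c\sum_{s\in\mathcal F}\gamma^{|s|}w^\pi(s)-G(\pi)\Big].$$

The suprema defining $V^\star(M)$ and $\Gamma$ may be restricted to policies that avoid all the pairs $(s,a_s)$. Indeed, playing optimally from $\mathcal F$ onward leaves $w^\pi$ unchanged on $\mathcal F$ and does not decrease the value. Such policies never enter a block. So $V^\star(M)$ and $\Gamma$ are $\mathcal G$-measurable, and conditioning on $\mathcal G$ fixes the test.

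On $\{\Gamma>\varepsilon\}$, Lemma 4 applies, since $w^\pi(s)<1/N\le\varepsilon^2$ on $\mathcal F$. The test then accepts $M'$ with conditional probability at most $2\varepsilon$.

**Step 3: the alternative cannot be detected** The joint law of $m$ Bernoulli rewards with a common random mean depends only on the first $m$ moments of that mean. Given $\mathcal G$, we can therefore couple the runs on $M$ and $M'$ so that they share the first $m$ rewards of each block pair. They also share all rewards outside the blocks, all transitions and the internal randomness of the test. The two runs then agree unless some state of $\mathcal F$ is visited $m+1$ times.

An episode visits at most one state of $\mathcal F$. Whatever the past, it visits a given one with probability less than $1/N$. So $m+1$ given episodes visit a common state of $\mathcal F$ with probability at most $N^{-m}$. The coupling fails with probability at most $n^{m+1}N^{-m}=1/n\le\varepsilon$.

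Thus $\mathbb E[A_\varepsilon(M)\mid\mathcal G]\le3\varepsilon$ on $\{\Gamma>\varepsilon\}$. By Markov's inequality,
$$\mathbb P\big(\Gamma>\varepsilon,\ A_\varepsilon(M)\ge1/2\big)\le6\varepsilon.$$
This is summable over dyadic $\varepsilon$. On the event $\{e(\mathfrak A,M)<D\}$ we have $A_\varepsilon(M)\ge1/2$ for all small $\varepsilon$. Almost surely on this event, $\Gamma\le\varepsilon$ for all small dyadic $\varepsilon$.

**Step 4: bounding the dimension** Take $\varepsilon$ small enough that $\Gamma\le\varepsilon$, Lemma 5 holds and $H\ge\ell_0$. A trajectory with $\vartheta_N\le H$ meets an untied state between times $\vartheta_N$ and $\vartheta_N+\ell_0$. It therefore meets $\mathcal F$ by time $\vartheta_N+\ell_0$. So $\Gamma\le\varepsilon$ implies (4) with constant $c\gamma^{\ell_0}$.

For small $\varepsilon$, we have $c\gamma^{\ell_0}/2\ge\varepsilon^{(mJ+1)\xi}$ and $N\le\varepsilon^{-D(1+2/m)-\xi}$. Lemmas 5(b) and 2 give
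$$d(M)\le D(1+2/m)+(C_1+1)\xi+(mJ+1)\xi/\alpha.$$
Almost surely, this holds simultaneously for all rational $D>e(\mathfrak A,M)$, all rational $\xi\in(0,1)$ and all $m$. Here we use $e(\mathfrak A,M)\ge2$, from Lemma 3. Let $\xi\to0$, then $m\to\infty$, then $D\downarrow e(\mathfrak A,M)$. We obtain $e(\mathfrak A,M)\ge\bar d(M)$.

This applies in particular to MDP-GapE, and Theorem 1 gives the reverse inequality for it. For the action version, note that the extra root of Section 2 has $\omega_1(n)=1/n+\gamma\omega(n)$ for $n\ge1$, so $d_1=d(M)$. ∎

## E Proof of Theorem 3

Take $D>e(\mathfrak A,M)\ge2$ and the test $T_{V^\star,\varepsilon}$ of Lemma 3. Complete its run on $M$ to exactly $n$ infinite episodes by playing action 1. The expected numbers of visits form a flow $\mu$ of mass $n$.

In each case below, we show that a multiple $\mu'$ of $\mu$ is a $(c,\varepsilon)$-cover for small $\varepsilon$, with $c$ independent of $\varepsilon$. Its mass is $O(n)$ in (i) and $O(n^2)$ in (ii). Lemma 2 with $\xi\to0$ then gives $d\le D$ and $d\le2D$ respectively. The equality for MDP-GapE follows from Theorem 1.

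Fix a deterministic $\pi$. Let $\mathcal F$ be the set of states that $\pi$ can occupy at time $\theta_{\mu'}$, and let $x_s=\gamma^{|s|}\rho(s)$. Then $\sum_{\mathcal F}\rho(s)\le1$ and $X:=X_{\mu'}(\pi)=\sum_{\mathcal F}x_s$. We may assume $X>0$. Choose actions $a_s$ as in Lemma 4, which is possible since $K\ge2$.

**Admissible planners** Let $\mu'=10\mu$, and let $M^+$ be $M$ with reward 1 at every unsampled pair. By admissibility, with probability at least $2/5$ the test accepts and the answer of the planner is right for $M^+$. In that case $V^\star(M^+)\le V^\star+\varepsilon$.

Each $s\in\mathcal F$ is visited with probability less than $1/10$. By Markov's inequality, with probability at least $4/5$ the unvisited states carry at least half of $X$. In that case $V^\star(M^+)\ge V^\pi+\eta X/2$. The two events intersect, so $\eta X/2\le G(\pi)+\varepsilon$.

**Deterministic transitions** Let $B=1$ and $\mu'=10\mu$. Now $\mathcal F$ is a single state, visited with probability less than $1/10$. Suppose $\eta X/4>G(\pi)+\varepsilon$, and set its block to all ones. Lemmas 3(a) and 4 bound the probability of accepting $M$ by $1/10+\varepsilon+1/10<2/5$, a contradiction.

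**General planners** Let $\mu'=20n\mu$, and suppose $\eta^{J+1}X/4>G(\pi)+\varepsilon$. Call $s\in\mathcal F$ *large* if $\rho(s)>1/n$, and *small* otherwise. Define $M'$ as follows. For a large state, set the block to all ones. For a small state, replace each mean $r(x)$ in the block by an independent Bernoulli variable with parameter $r(x)$. Lemma 4 applies with $q=\eta^J$, so the test accepts $M'$ with probability at most $1/10+\varepsilon$.

In the block of a small state, the first rewards of the pairs have the same joint law as in $M$. The runs on $M$ and $M'$ can thus be coupled to agree unless a large state is visited or a small state is visited twice.

There are at most $n$ large states, each with $\mu(s)<1/(20n)$, so the first event has probability at most $1/20$. Whatever the past, an episode visits $s$ with probability at most $\rho(s)$. So the second event has probability at most $\sum_{\mathcal F}\mu(s)\,n\rho(s)\le1/20$. The test therefore accepts $M$ with probability at most $1/5+\varepsilon<2/5$, a contradiction. ∎

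## F Proofs for Section 5

*Proof of Theorem 4.* Suppose $D\ge2$ satisfies $\gamma\sum_ip(i|s,a)^{1-1/D}\le1$ for all pairs. By concavity, this holds whenever $\gamma B^{1/D}\le1$. Then $\gamma^h\rho(s_h)^{-1/D}$ is a nonnegative supermartingale under every policy. Optional stopping gives $\mathbb E^\pi[\gamma^{\vartheta_N}]\le N^{-1/D}$. So (4) holds with $c=1$ and $N=\varepsilon^{-D}$. Lemmas 5 and 2, with $\xi\to0$, give $d\le D$ almost surely.

Conversely, in the homogeneous case, suppose $D\ge2$ and $\gamma\sum_ip_i^{1-1/D}>1$. Let $\pi^\star$ be a deterministic optimal policy. Integrating term by term,
$$\int_0^\infty R_n(\pi^\star)\,n^{1/D-1}\,dn=\frac{D^2}{D-1}\sum_s\gamma^{|s|}w^{\pi^\star}(s)^{1-1/D}=\frac{D^2}{D-1}\sum_h\Big(\gamma\sum_ip_i^{1-1/D}\Big)^h=\infty.$$
If $d<D$, the integral would be finite, since $R_n(\pi^\star)\le\min\{\omega(n),1/(1-\gamma)\}$. Hence $d\ge D$. ∎

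*Proof of Proposition 2.* We use the following result on identity testing [19]. Given a known distribution on $S$ points, $O(\sqrt S\log(1/\delta)/u^2)$ samples suffice to distinguish it from every distribution at total variation distance more than $u$, with error at most $\delta/2$.

The planner plays uniformly for $H$ steps and rounds the rewards to $\{0,1\}$ at random, without bias. Trajectories then take $S=(2BK)^H$ values. It tests their law against the law they have in $M$, with $u=(1-\gamma)\varepsilon K^{-H}/2$. If the test accepts, it returns $V^\star(M)$. Otherwise it runs MDP-GapE with risk $\delta/2$.

The trajectory law of a deterministic policy is $K^H$ times a restriction of the law under uniform play. So if the distance is at most $u$, the $H$-step value of each deterministic policy is within $\varepsilon/2$ of its $H$-step value in $M$. The optimal values then differ by at most $\varepsilon$, which proves correctness.

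On $M$, with probability at least $1-\delta/2$, the planner stops after $O((2BK^5)^{H/2}\varepsilon^{-2})$ episodes. ∎

## G A Technical Lemma

**Lemma 6.** For each $m\ge1$ there is $c_m\in(0,1]$ with the following property. For every interval $I\subset[0,1]$ of length $\sigma'>0$, some probability law on $[0,1]$ has the same first $m$ moments as the uniform law $\mathsf u$ on $I$, and gives mass at least $c_m\sigma'^m$ to the point 1.

*Proof.* Let $P_0,\dots,P_m$ be the Legendre polynomials, rescaled to be orthonormal for $\mathsf u$. They satisfy $|P_i|\le\sqrt{2i+1}$ on $I$. Each is a fixed polynomial of degree $i$ in $2(y-y_0)/\sigma'$, where $y_0$ is the midpoint of $I$. Hence $|P_i(1)|\le C_m\sigma'^{-m}$ for a constant $C_m$.

Let $g(y)=\sum_{i\le m}P_i(1)P_i(y)$. Then $\int fg\,d\mathsf u=f(1)$ for every polynomial $f$ of degree at most $m$. Let $q_0=1/\sup_I|g|$, which is at least $c_m\sigma'^m$ for a suitable $c_m$. Consider the measure that has an atom of mass $q_0$ at 1 and density $1-q_0g$ with respect to $\mathsf u$. It is nonnegative, and its moments of orders $0,\dots,m$ equal those of $\mathsf u$. ∎
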